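# Counting the Tangles of a Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangles describe the highly connected regions of a graph, and in the similarity graph of a data set they serve as a formal notion of cluster. Fluck, Kiefer and Standke gave conditions under which each of the $m$ distributions in a Gaussian mixture induces its own tangle. This paper asks how many further tangles the data can have.

We consider the fully connected graph on a sample from $m$ spherical Gaussians of equal variance, and we count tangles of all orders. Asymptotically almost surely, there are at most $95m$ pairwise incomparable tangles, whatever the dimension, the means and the mixing ratios. If the means lie on a line, there are at most $m$. If the means are far apart, there are at most $2m-2$, and this bound is attained. In particular, three Gaussians at the corners of a large equilateral triangle give exactly four.

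## 1 Introduction

A definition of "cluster" has two tasks. It should recognize the groups that are present in the data, and it should not invent many others. Gaussian mixtures are a natural test for both, because the number $m$ of groups is known. The second task can be surprisingly hard. Suppose that clusters are defined as modes of the density. On the line, $m$ Gaussians of equal variance have at most $m$ modes [15]. In the plane, an example of Duistermaat has three Gaussians and four modes (see [1]). In high dimension there can be about $m^{1.26}$ modes [5], so no bound linear in $m$ holds.

Tangles offer a definition in terms of connectivity. A tangle chooses one side of every sufficiently small cut of a graph, and the choices must be consistent. Robertson and Seymour [13] introduced tangles and showed that the maximal ones can be arranged in a tree. Geelen, Gerards and Whittle [8] extended this to connectivity functions. Tangles were later applied to images [4], related to hierarchical clustering [6], and turned into a clustering algorithm [11].

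Two works study tangles in Gaussian data. Klepper et al. [11] obtain a one-to-one correspondence between tangles and distributions for two Gaussians, using a restricted family of cuts. Fluck, Kiefer and Standke [7] admit all cuts. For the $\delta$-neighborhood graph and the fully connected graph, they give conditions under which the cliques around the $m$ means induce pairwise incomparable tangles. This bounds the number of tangles from below, and they remark that other tangles may exist. To our knowledge, no upper bound independent of the sample size was known in their model, even for a single Gaussian.

**Our contribution.** We ask how many pairwise incomparable tangles a large sample from $m$ Gaussians can have. We keep the model of [7], with a common variance. For the fully connected graph, the following hold asymptotically almost surely.

- For arbitrary means, the number is at most $95m$ (Theorem 17). The constant does not depend on the dimension or the mixing ratios, in contrast to the situation for modes.
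- For aligned means, it is at most $m$ (Theorem 20). In particular, a single Gaussian has no incomparable tangles at all.
- For well-separated means, it is at most $2m-2$ (Theorem 24).
- The bound $2m-2$ is attained for every $m\ge3$ at arbitrarily large separation (Theorem 25).

Thus moving the Gaussians apart does not make tangles and distributions correspond one-to-one. The additional tangles sit at the branching nodes of a tree whose leaves are the distributions, and every binary tree occurs. For the $\delta$-neighborhood graph, we also prove a bound linear in $m$, with a constant depending on $\delta$ and the dimension (Theorem 15).

**Outline.** Section 2 collects the tools. Section 3 describes the data model and translates the counting problem into one about partitions of $\mathbb R^d$. Section 4 treats the neighborhood graph and Section 5 the fully connected graph. Section 6 discusses what remains open.

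## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $S^c$ for the complement of $S$, $B_\rho[x]$ for the closed ball of radius $\rho$ around $x$, and $\gamma$ for the standard Gaussian density.

### 2.1 Graphs and tangles

A *weighted graph* $G$ has a finite vertex set $V$ and symmetric weights $w(u,v)\in[0,1]$ on pairs of distinct vertices. The *order* of $S\subseteq V$ is $\kappa(S)=\sum_{u\in S,v\notin S}w(u,v)$. We set $\deg(v)=\kappa(\{v\})$ and $\deg(X)=\sum_{v\in X}\deg(v)$.

**Definition 1.** A *tangle of order $k$* is a family $\mathcal T\subseteq 2^V$ with the following properties.

- **T.0** Every member has order less than $k$.
- **T.1** If $\kappa(S)<k$, then $S\in\mathcal T$ or $S^c\in\mathcal T$.
- **T.2** Any three members, not necessarily distinct, have a common vertex.
- **T.3** No member is a singleton.

A set $S$ *distinguishes* $\mathcal T$ from $\mathcal T'$ if $S\in\mathcal T$ and $S^c\in\mathcal T'$. The tangles are then *incomparable*. If $S$ has minimum order among these sets, it distinguishes them *efficiently* and is called an *efficient cut*. We let $\tau(G)$ be the largest number of pairwise incomparable tangles of $G$. This is the number of inclusion-maximal tangles.

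**Lemma 2** ([7, Lemma 4]). *Let $Q\subseteq V$ have at least two elements, and let the smallest weight within $Q$ be $w_Q>0$. The sets of order less than $\frac29|Q|^2w_Q$ that contain more than half of $Q$ form a tangle $\mathcal T_G(Q)$ of that order.*

Suppose that a set is partitioned into possibly empty parts $R_t$, indexed by the nodes of a tree. Deleting an edge of the tree leaves two components. The two corresponding unions of parts are the *sides* of that edge.

**Theorem 3** ([13], [8, Theorem 9.1]). *Let $\mathcal T_1,\dots,\mathcal T_N$ be pairwise incomparable tangles. There are a tree on $[N]$ and a partition $(R_t)_{t\in[N]}$ of $V$ such that, for every edge $tt'$, the side at $t$ efficiently distinguishes $\mathcal T_t$ from $\mathcal T_{t'}$.*

The integer-valued version of this theorem suffices. Tangles and efficient cuts depend only on the signs of the differences $\kappa(S)-\kappa(S')$, and these signs can be realized by integer weights.

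Tangles are insensitive to sets of small total degree.

**Lemma 4.** *Let $\mathcal T$ be a tangle of order $k$.*

1. *If $\deg(X)<k$, then $X^c\in\mathcal T$.*
2. *If $S\in\mathcal T$, $\deg(S\triangle S')<k$ and $\kappa(S')<k$, then $S'\in\mathcal T$.*
3. *If $S$ is an efficient cut and $\deg(S\triangle S')\le\kappa(S)$, then $\kappa(S')\ge\kappa(S)$.*

*Proof.* For Part 1, all subsets of $X$ have order less than $k$. We use induction, starting from $V\in\mathcal T$. For $v\in X$, both $\{v\}^c$ and $(X\setminus\{v\})^c$ are members, so $X\notin\mathcal T$ by (T.2). Part 2 follows because $S$, $S'^c$ and $(S\triangle S')^c$ have no common vertex. If Part 3 failed, then by Part 2 the set $S'$ would distinguish the same two tangles at a smaller order. ∎

### 2.2 Probability theory and analysis

We use the Chernoff bounds for a sum $Y$ of independent $[0,1]$-valued variables. If $\mathbb EY\le M$, then $\Pr(Y\ge2M)\le e^{-M/3}$. If $\mathbb EY\ge M$, then $\Pr(Y\le\frac23M)\le e^{-M/18}$.

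Let $\mathcal G$ be the set of Borel functions $\mathbb R^d\to[0,1]$. We identify sets with their indicator functions and ignore null sets. The set $\mathcal G$ is sequentially weak-\* compact in $L^\infty$. If $g_j\to g$ and $h_j\to h$ weak-\*, then $g_j(x)h_j(y)\to g(x)h(y)$ weak-\* on $\mathbb R^d\times\mathbb R^d$.

**Theorem 5** (Sharp Young inequality [2, 3]). *For nonnegative $a,b,c\in L^{3/2}(\mathbb R^d)$,*
$$\iint a(x)\,b(x-y)\,c(y)\,dx\,dy\le\big(\tfrac{\sqrt3}{2}\big)^d\,\|a\|_{3/2}\|b\|_{3/2}\|c\|_{3/2}.$$

**Theorem 6** (Variation diminishing, see [10]). *If $\psi\colon\mathbb R\to\mathbb R$ is bounded and piecewise continuous, then $\gamma*\psi$ has at most as many sign changes as $\psi$.*

## 3 The data model

Fix means $\mu_1,\dots,\mu_m\in\mathbb R^d$ and positive rational ratios $r_1,\dots,r_m$ with sum $1$. We scale the common standard deviation to $1$. The $k$-th *marginal* $\nu_k$ then has density $f_k(x)=\gamma(x-\mu_k)$. Put $f=\sum r_kf_k$ and $\nu=\sum r_k\nu_k$.

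The data are independent points $x_1,\dots,x_n$, exactly $r_kn$ of which are drawn from $\nu_k$. For $A\subseteq\mathbb R^d$, let $V_A=\{i:x_i\in A\}$. The graph $G$ has vertex set $[n]$ and weights $w(x_i,x_j)$, where

- $w(x,y)=\mathbf 1\{\|x-y\|\le\delta\}$ for the *$\delta$-neighborhood graph*, and
- $w(x,y)=e^{-\|x-y\|^2/2}$ for the *fully connected graph*.

A statement holds *asymptotically almost surely* (a.a.s.) if its probability tends to $1$ as $n\to\infty$ through the values for which all $r_kn$ are integers. All other parameters stay fixed. Everything in this section applies to both graphs.

**Notation 7.** Let $F_k(x)=\int w(x,y)f_k(y)\,dy$ and $F=\sum r_kF_k$. Let $P_x$ be the probability measure with density $w(x,\cdot)f/F(x)$. For bounded $g,h$, put
$$W(g,h)=\iint w(x,y)g(x)h(y)\,d\nu(x)\,d\nu(y),\qquad \operatorname{vol}(g)=W(g,1),\qquad K(g)=W(g,1-g).$$

There are constants $C,c>0$ such that
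$$\frac{f(x)}{F(x)}\le\max_k\frac{f_k(x)}{F_k(x)}\le Ce^{-c\|x\|}.\tag{1}$$
For the fully connected graph, $f_k/F_k=\pi^{-d/2}e^{-\|x-\mu_k\|^2/4}$. For the neighborhood graph and $\|x-\mu_k\|\ge\delta$, the ball $B_\delta[x]$ contains a ball of radius $\delta/4$ whose points are all within distance $\|x-\mu_k\|-\delta/2$ of $\mu_k$. This gives (1) in both cases.

Since we count tangles of all orders, we must first exclude tangles formed by a few outliers.

**Lemma 8.** *There is an $\varepsilon>0$ such that a.a.s. every member of every tangle of $G$ has more than $\varepsilon n$ elements.*

*Proof.* By (1), $F(x)\ge n^{-1/2-o(1)}$ for $\|x\|\le\sqrt{\ln n}$. So the expected number of $i$ with $nF(x_i)<\ln^2n$ is, for large $n$,
$$n\int_{\{nF<\ln^2n\}}f\ \le\ \ln^2n\int_{\|x\|>\sqrt{\ln n}}\frac fF=o(1).$$

Let $w_1=\int w(0,y)\,dy$. The set $Z=\{16w_1f>F\}$ is bounded by (1). Choose $\varepsilon>0$ with $F\ge4\varepsilon$ on $Z$.

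Let $\operatorname{low}(i)$ be the total weight of the edges from $i$ to vertices $j$ with $f(x_j)\le f(x_i)$. Given $x_i$, both $\deg(i)$ and $\operatorname{low}(i)$ are sums of independent $[0,1]$-valued variables. The first has mean at least $nF(x_i)-1$, and the second has mean at most $nw_1f(x_i)$. By the Chernoff bounds and a union bound, a.a.s. all $i$ satisfy
$$nF(x_i)\ge\ln^2n,\qquad \deg(i)\ge\tfrac12nF(x_i),\qquad \operatorname{low}(i)\le\tfrac18nF(x_i)\ \text{ if }x_i\notin Z.$$

Assume this, and let $S$ be an inclusion-minimal member of a tangle $\mathcal T$ with $|S|\le\varepsilon n$. By (T.2) and (T.3), $|S|\ge2$. Let $i$ be either of the two elements of $S$ with the largest values of $f(x_i)$. The weight from $i$ to the rest of $S$ is at most $\varepsilon n$, and also at most $\operatorname{low}(i)+1$. Whether or not $x_i\in Z$, it is therefore at most $\frac14nF(x_i)\le\frac12\deg(i)$.

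Hence $\kappa(S\setminus\{i\})\le\kappa(S)$, and minimality gives $S^c\cup\{i\}\in\mathcal T$. The two sets obtained in this way, together with $S$, contradict (T.2). ∎

Call a sequence of data sets with $n\to\infty$ *good* if its empirical measures converge weakly to $\nu$ and each data set satisfies the conclusion of Lemma 8. The empirical measure of our sample converges to $\nu$ in probability. So if a property does not hold a.a.s., it fails along some good sequence.

Along a good sequence, we write $S_n\to g$ for sets $S_n\subseteq[n]$ and $g\in\mathcal G$ if the measures giving mass $1/n$ to each $x_i$ with $i\in S_n$ converge weakly to $g\nu$. By tightness, every sequence $(S_n)$ has a convergent subsequence. Since $w$ is bounded and almost everywhere continuous, $S_n\to g$ implies
$$\kappa(S_n)/n^2\to K(g)\qquad\text{and}\qquad\deg(S_n)/n^2\to\operatorname{vol}(g).$$

**Definition 9.** A function $g\in\mathcal G$ is

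- a *limit cut* if it is a limit of efficient cuts along a good sequence;
- *stable* if $K(g)>0$ and $K(h)\ge K(g)$ for all $h\in\mathcal G$ with $\operatorname{vol}(|h-g|)<K(g)$;
- a *local minimizer* if $K(h)\ge K(g)$ for all $h\in\mathcal G$ close enough to $g$ in $L^1(\nu)$.

These notions are invariant under $g\mapsto1-g$. As $w\le1$, stable functions are local minimizers.

**Lemma 10.** *Every limit cut is stable.*

*Proof.* Let efficient cuts $S_n$ converge to $g$. Both $S_n$ and $S_n^c$ belong to tangles, so $\varepsilon\le\int g\,d\nu\le1-\varepsilon$. If $K(g)=0$, then $g$ is constantly $0$ or constantly $1$ on every small ball, and hence on $\mathbb R^d$. Therefore $K(g)>0$.

Given $h\in\mathcal G$, put $\alpha=(g-h)_+/g$ and $\beta=(h-g)_+/(1-g)$, with $0/0=0$. Then $\alpha,\beta\in\mathcal G$ and
$$h=g-\alpha g+\beta(1-g),\qquad|h-g|=\alpha g+\beta(1-g).\tag{2}$$
It suffices to show that $\operatorname{vol}(\alpha g+\beta(1-g))<K(g)$ implies $K(g-\alpha g+\beta(1-g))\ge K(g)$. By approximation in $L^1(\nu)$, we may assume that $\alpha,\beta\in\mathcal G$ are continuous.

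Form $X_n$ by selecting independently each $i\in S_n$ with probability $\alpha(x_i)$ and each $i\notin S_n$ with probability $\beta(x_i)$. By the law of large numbers, suitable outcomes satisfy
$$X_n\to\alpha g+\beta(1-g)\qquad\text{and}\qquad S_n\triangle X_n\to g-\alpha g+\beta(1-g).$$
For large $n$ we have $\deg(X_n)\le\kappa(S_n)$, so $\kappa(S_n\triangle X_n)\ge\kappa(S_n)$ by Lemma 4. Now pass to the limit. ∎

**Lemma 11.** *Every local minimizer is the indicator of a set $S$. Moreover, $P_x(S)\ge\frac12$ for almost all $x\in S$, and $P_x(S)\le\frac12$ for almost all $x\notin S$.*

*Proof.* We have
$$K(g+\psi)=K(g)+W(\psi,1-2g)-W(\psi,\psi).\tag{3}$$
If $\psi=\min(g,1-g)$ is nonzero, then $W(\psi,\psi)>0$. For every small $t>0$, one of $K(g\pm t\psi)$ is then less than $K(g)$. So $g=\mathbf 1_S$ for a set $S$.

Next, use $\psi=-t\mathbf 1_X$ with $X\subseteq S$ and let $t\to0$. This gives $\int_X(2P_x(S)-1)F\,d\nu\ge0$ for all such $X$. The argument for $S^c$ is the same. ∎

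**Definition 12.** A *limit tree* is a finite tree with at least two nodes, together with a partition $(R_t)$ of $\mathbb R^d$, such that

- **L.1** all sides are limit cuts;
- **L.2** if $t$ has degree $2$ and $S$ is a side of an edge at $t$, then $\operatorname{vol}(R_t)\ge K(S)$.

**Lemma 13.** *If $M\ge1$ and no limit tree has more than $M$ nodes, then a.a.s. $\tau(G)\le M$.*

*Proof.* Otherwise, there are $\lfloor M\rfloor+1$ pairwise incomparable tangles along a good sequence. Apply Theorem 3 to them. Pass to a subsequence on which the tree is constant and all parts converge. By Lemmas 10 and 11, the sides converge to sets, and hence so do the parts. This gives (L.1).

Let $t$ have degree $2$, and let $A_n,B_n$ be the two sides facing away from $t$. Then $A_n^c,B_n^c\in\mathcal T_t$, so by (T.2) the complement of the part $A_n^c\cap B_n^c$ is not in $\mathcal T_t$. By Lemma 4, this part has total degree greater than $\max\{\kappa(A_n),\kappa(B_n)\}$. This gives (L.2), and we have found a limit tree with more than $M$ nodes. ∎

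## 4 Results for the neighborhood graph

The *cohesion* of a set $R\subseteq\mathbb R^d$ of positive measure is
$$\varphi(R)=W(R,R)/\operatorname{vol}(R)\in[0,1].$$
We show that many tangles force many disjoint cohesive sets. The leaves of a limit tree supply such sets directly, and the main point is to handle long paths. The lemma holds for both graphs.

**Lemma 14.** *Suppose that $\sum_j\varphi(R_j)^3\le M$ for every finite family of disjoint sets $R_j$ of positive measure. Then a.a.s. $\tau(G)\le95M$.*

*Proof.* Since $\varphi(\mathbb R^d)=1$, we have $M\ge1$. Consider a limit tree. The part at a leaf is a side, so it has cohesion at least $\frac12$ by Lemma 11.

Now let $R_1,\dots,R_5$ be the parts at five consecutive nodes of degree $2$, and let $R$ be their union. It has positive measure by (L.2). We claim that $\varphi(R)\ge\frac38$.

Let $A$ and $B$ be the sides before and after these nodes. Put
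$$S_i=A\cup R_1\cup\dots\cup R_i\quad(0\le i\le5),\qquad v=\operatorname{vol}(R),\qquad u=W(R,R).$$
For $X\subseteq R$, Lemma 11 gives $W(X,A)\le\frac12\operatorname{vol}(X)$. Hence $W(X,B)\ge\frac12\operatorname{vol}(X)-W(X,R)$. The same holds with $A$ and $B$ exchanged, so
$$K(S_i)\ge W(R\cap S_i,B)+W(R\setminus S_i,A)\ge\tfrac v2-u .$$
Also, $K(S_0)+K(S_5)\ge W(R,A)+W(R,B)=v-u$. Applying (L.2) to the five nodes yields
$$v\ge K(S_0)+K(S_1)+K(S_2)+K(S_3)+K(S_5)\ge(v-u)+3\big(\tfrac v2-u\big).$$
Thus $u\ge\frac38v$, as claimed.

Let the tree have $L$ leaves. It has at most $L-2$ nodes of degree at least $3$, and its nodes of degree $2$ form at most $2L-3$ paths. Divide these paths into blocks of five nodes, leaving at most four nodes on each path. If there are $J$ blocks, then $\frac18L+\frac{27}{512}J\le M$. The number of nodes is at most
$$(2L-2)+4(2L-3)+5J\le10L+5J\le95M,$$
and Lemma 13 applies. ∎

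**Theorem 15.** *Let $C_{d,\delta}=\int\gamma(x)\big(\int_{B_\delta[x]}\gamma\big)^{-1}dx$. In the $\delta$-neighborhood graph, a.a.s. $\tau(G)\le95\,C_{d,\delta}\,m$.*

*Proof.* By (1), $C_{d,\delta}$ is finite and $\int f/F\le mC_{d,\delta}$. By the Cauchy–Schwarz inequality,
$$W(R,R)\le\Big(\int_Rf\Big)^2\le\operatorname{vol}(R)\int_R\frac fF.$$
So $\varphi(R)^3\le\varphi(R)\le\int_Rf/F$, and Lemma 14 applies. ∎

## 5 Results for the fully connected graph

From now on, $w(x,y)=e^{-\|x-y\|^2/2}$. Completing squares gives two formulas. First,
$$P_x=\sum_kp_k(x)\,\mathcal N\big(\tfrac{x+\mu_k}2,\tfrac12\mathrm{Id}\big),\qquad p_k(x)\propto r_ke^{-\|x-\mu_k\|^2/4}.\tag{4}$$
Second,
$$W(A,B)=3^{-d/2}\sum_{k,l}r_kr_l\,e^{-\|\mu_k-\mu_l\|^2/6}\Pr(Y_{kl}\in A,\ Y'_{kl}\in B).\tag{5}$$
Here $Y_{kl}$ and $Y'_{kl}$ are jointly Gaussian. Each has covariance $\frac23\mathrm{Id}$, and their means are $\frac{2\mu_k+\mu_l}3$ and $\frac{\mu_k+2\mu_l}3$.

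### 5.1 Arbitrary means

To remove the dependence on $d$, we replace the Cauchy–Schwarz step by an inequality that is tight for a single Gaussian. For $m=1$, the next lemma is the usual small-set expansion estimate that follows from Nelson's hypercontractivity [12]. Its form for mixtures involves neither the ratios nor the distances between the means.

**Lemma 16.** *Let $\hat f_k$ be the density of $\mathcal N(\mu_k,\frac23\mathrm{Id})$. Every set $R$ of positive measure satisfies*
$$\varphi(R)^3\le\int_R\max_k\hat f_k .$$

*Proof.* The function $e^{-\|x\|^2/2}$ has $L^{3/2}$-norm $(4\pi/3)^{d/3}$. So Theorem 5 gives
$$W(R,R)\le\big(\tfrac{\sqrt3}2\big)^d\big(\tfrac{4\pi}3\big)^{d/3}\Big(\int_Rf^{3/2}\Big)^{4/3}.$$
Write $f^{3/2}=(fF)^{3/4}(f/F)^{3/4}$. By Hölder's inequality,
$$\Big(\int_Rf^{3/2}\Big)^{4/3}\le\operatorname{vol}(R)\Big(\int_R(f/F)^3\Big)^{1/3}.$$
Since $f/F\le\max_k\pi^{-d/2}e^{-\|x-\mu_k\|^2/4}$, we obtain
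$$\varphi(R)^3\le\big(\tfrac{\sqrt3}2\big)^{3d}\big(\tfrac{4\pi}3\big)^d\pi^{-3d/2}\int_R\max_ke^{-3\|x-\mu_k\|^2/4}\,dx.$$
The factor before the integral equals $(3/(4\pi))^{d/2}$, which is the normalizing constant of $\hat f_k$. ∎

**Theorem 17.** *For every dimension, all means and all ratios, a.a.s. $\tau(G)\le95m$.*

*Proof.* We have $\int\max_k\hat f_k\le m$. By Lemma 16, we can apply Lemma 14 with $M=m$. ∎

### 5.2 Aligned means

Exact bounds require information on the shape of the cuts. We first show that only the affine hull of the means matters. Heilman and Tarter [9] used the second variation under translations to reduce the dimension of optimally noise-stable partitions. We follow this idea and combine translations with dilations, so that no regularity of the boundary is needed.

**Lemma 18.** *Every local minimizer is invariant under translations orthogonal to the affine hull of the means.*

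*Proof.* Choose coordinates so that the direction in question is the last one and all means have last coordinate $0$. Let $z,z'$ be the last coordinates of $x,y$, and put $q=z^2+z'^2-zz'$. The kernel $\Gamma(x,y)=w(x,y)f(x)f(y)$ depends on $z,z'$ only through the factor $e^{-q}$.

Let $g$ be a local minimizer and $s=2g-1$. Since $K(g)=\frac14(W(1,1)-W(s,s))$, the function $s$ locally maximizes $W(s,s)$. For a function $p$ of $z,z'$, write
$$\langle p\rangle=\iint p\,s(x)s(y)\Gamma(x,y)\,dx\,dy.$$

Replacing $z$ by $z+t$ in the argument of $s$ turns $W(s,s)$ into $\langle e^{t(z+z')-t^2}\rangle$. Replacing $z$ by $z/\theta$ turns it into $\langle\theta^2e^{(1-\theta^2)q}\rangle$. Both perturbations are continuous in $L^1(\nu)$. The second derivative at $t=0$ and the first derivative at $\theta=1$ give
$$\langle(z+z')^2-2\rangle\le0,\qquad\langle q-1\rangle=0.$$
Now
$$\frac{\partial_z\partial_{z'}\Gamma}{\Gamma}=(z'-2z)(z-2z')+1=(z+z')^2-2-3(q-1).$$
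Moreover, $\Gamma(x,y)=(2/\pi)^{d/2}\int h_\xi(x)h_\xi(y)\,d\xi$, where $h_\xi(x)=e^{-\|x-\xi\|^2}f(x)$. Therefore
$$0\ge\iint s(x)s(y)\,\partial_z\partial_{z'}\Gamma\,dx\,dy=(2/\pi)^{d/2}\int\Big(\int s\,\partial_zh_\xi\,dx\Big)^2d\xi.$$

So the convolution of the tempered distribution $f\,\partial_zs$ with a Gaussian vanishes. Taking Fourier transforms gives $f\,\partial_zs=0$. Since $f$ is smooth and positive, $\partial_zs=0$. ∎

Integrating out an invariant direction multiplies $W$ by the constant $3^{-1/2}$. We can therefore compute within any affine subspace that contains the means.

Suppose now that the means lie on the first coordinate axis. Let $A_b$ be the half-space of points with first coordinate at most $b$, and put $H(b)=K(A_b)$.

**Lemma 19.** *Let $S$ depend only on the first coordinate, and suppose $P_x(S)=\frac12$ on the boundary of $A_b$. Then $H(b)\le K(S)$, with equality only if $S\in\{A_b,A_b^c\}$.*

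*Proof.* We may assume $d=1$. Split $A_b$ into $L_+\subseteq S$ and $L_-\subseteq S^c$. Split $A_b^c$ into $U_+\subseteq S$ and $U_-\subseteq S^c$. Let $l_\pm,u_\pm$ be the integrals of $w(b,\cdot)f$ over these four sets. By assumption, $l_++u_+=l_-+u_-$.

We have $w(x,y)=w(x,b)w(b,y)e^{(x-b)(y-b)}$. The last factor exceeds $1$ when $x,y$ lie on the same side of $b$, and it is less than $1$ when they lie on opposite sides. Hence
$$\begin{aligned}K(S)-H(b)&=W(L_+,L_-)+W(U_+,U_-)-W(L_+,U_+)-W(L_-,U_-)\\&\ge l_+l_-+u_+u_--l_+u_+-l_-u_-\\&=(l_+-u_-)(l_--u_+)=(l_+-u_-)^2.\end{aligned}$$
The inequality is strict unless all four products in the second line vanish. In that case $S\in\{A_b,A_b^c\}$. ∎

**Theorem 20.** *If the means lie on a line, then a.a.s. $\tau(G)\le m$. In particular, a sample from one Gaussian a.a.s. has no incomparable tangles.*

*Proof.* We first show that every limit cut is $A_b$ or $A_b^c$ for some $b$. Let $S_n$ efficiently distinguish $\mathcal T_n$ from $\mathcal T'_n$, let $S_n\to S$, and suppose that $S$ is not of this form.

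By Lemma 18, $s=2\cdot\mathbf 1_S-1$ depends only on the first coordinate. Computing on the line, let $u=\gamma*(sf)$. This function is analytic, is not identically zero, and has the sign of $P_x(S)-\frac12$. By Lemma 11, $s=\operatorname{sign}u$ almost everywhere.

Choose $b_0<\dots<b_p$ such that $A_{b_0}$ and $A_{b_p}^c$ have volume less than $K(S)$, and $b_1,\dots,b_{p-1}$ are the zeros of $u$ in $(b_0,b_p)$. By this choice and Lemma 19, $H(b_i)<K(S)$ for all $i$. So for large $n$, the sets $L_i=V_{A_{b_i}}$ have smaller order than $S_n$. By efficiency, the two tangles choose the same side of each $L_i$.

By Lemma 4, both tangles contain $L_0^c$ and $L_p$. Hence both contain $L_{i-1}^c$ and $L_i$ for some $i$, which we may take to be constant along a subsequence. The function $s$ is constant on $(b_{i-1},b_i)$, and by symmetry we may assume it is $1$ there. Then $X=(L_i\setminus L_{i-1})\setminus S_n$ has $o(n)$ elements. For large $n$, Lemma 4 gives $L_i\setminus X\in\mathcal T_n'$. But $L_i\setminus X$, $L_{i-1}^c$ and $S_n^c$ have no common vertex, contradicting (T.2).

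Thus each edge of a limit tree has sides $A_b,A_b^c$, and by stability $b$ is a local minimum of $H$. Different edges give different values of $b$. Indeed, a node between two such edges either has degree $2$ and a part of positive measure by (L.2), or it has a third branch, whose side has positive measure. By Lemma 13, it remains to show that $H$ has at most $m-1$ local minima.

We count sign changes, as Silverman [15] did for modes. Merging equal means, assume $\mu_1<\dots<\mu_m$ on the line. The derivative $H'(b)$ has the sign of
$$\int\operatorname{sign}(y-b)\,w(b,y)f(y)\,dy=(\gamma*\psi)(b),\qquad\psi(t)=\sum_kr_k\operatorname{sign}(\mu_k-t)\,e^{-(\mu_k-t)^2/2}.$$
The function $\psi$ is positive before $\mu_1$ and negative after $\mu_m$. On $(\mu_j,\mu_{j+1})$, the function $e^{t^2/2-\mu_jt}\psi(t)$ is strictly increasing. So the sign pattern of $\psi$ is a subsequence of $+(-+)^{m-1}-$.

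By Theorem 6, $H'$ has at most $2m-1$ sign changes. Since $H$ is analytic, positive, and tends to $0$ at $\pm\infty$, it has at most $m-1$ local minima. ∎

For two equally weighted Gaussians on the line at distance $\lambda$, incomparable tangles are shown to exist in [7] when $\lambda>4.27$. The preceding proof gives a result in the other direction and locates the cuts.

**Corollary 21.** *Let $m=2$, $r_1=r_2$ and $\lambda=\|\mu_1-\mu_2\|>0$, in any dimension. For every $\eta>0$, a.a.s. every efficient cut differs in at most $\eta n$ points from a side of the hyperplane bisecting the means. Let $\lambda^*\approx2.48$ be the positive solution of*
$$\sqrt\pi\,\tfrac\lambda4\operatorname{erf}(\tfrac\lambda4)\,e^{\lambda^2/16}=1.$$
*If $\lambda<\lambda^*$, then a.a.s. there are no incomparable tangles.*

*Proof.* Place the means at $\pm\lambda/2$. The function $H$ is even and has at most one local minimum, so $A_0$ and $A_0^c$ are the only possible limit cuts. This proves the first statement.

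With $h(t)=e^{-t^2/4}\operatorname{erf}(t/2)$, the function $(\gamma*\psi)(b)$ is a positive multiple of $h(\frac\lambda2-b)-h(\frac\lambda2+b)$. For $\lambda<\lambda^*$ we have $h'(\lambda/2)>0$. Then $H''(0)<0$, so there is no limit cut. ∎

### 5.3 Separated means

The *separation* of a mixture is $\min_{k\ne l}\|\mu_k-\mu_l\|$. In the next two lemmas, "sufficiently large" depends only on $d$ and the ratios.

Let $\varepsilon_0=(2/3)^{d/2}/(28m)$. A function $g\in\mathcal G$ has *type* $I\subseteq[m]$ if $\int g\,d\nu_k\ge1-\varepsilon_0$ for $k\in I$ and $\int g\,d\nu_k\le\varepsilon_0$ for $k\notin I$. Put
$$U_I(\Lambda)=\bigcup_{k\in I}B_{0.48\Lambda}[\mu_k].$$
The constant is chosen so that $\frac13<0.48<\frac12$ and $\frac34\cdot0.48^2=0.1728>\frac16$.

**Lemma 22.** *If the separation is sufficiently large, every stable set has a type.*

*Proof.* Otherwise, there are an index $k$, mixtures with $\mu_k=0$ and separation tending to infinity, and stable sets $S_j$ for these mixtures with $\varepsilon_0\le\nu_k(S_j)\le1-\varepsilon_0$. We may assume $\mathbf 1_{S_j}\to g$ weak-\*. Use the index $j$ for the $j$-th mixture and the index $0$ for the measure $r_k\nu_k$ alone. Then $K_j(S_j)\ge K_0(S_j)\to K_0(g)>0$.

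Let $h\in\mathcal G$ agree with $g$ outside a bounded set and satisfy $\operatorname{vol}_0(|h-g|)<K_0(g)$. Take $\alpha,\beta$ as in (2), and put $\psi_j=\beta\mathbf 1_{S_j^c}-\alpha\mathbf 1_{S_j}$. Then $\psi_j\to h-g$ and $|\psi_j|\to|h-g|$ weak-\*.

For $l\ne k$, the functions $f_l$ and $F_l$ tend to $0$ uniformly on bounded sets. Hence $\operatorname{vol}_j(|\psi_j|)\to\operatorname{vol}_0(|h-g|)$, and by (3),
$$K_j(\mathbf 1_{S_j}+\psi_j)-K_j(S_j)\to K_0(h)-K_0(g).$$
Stability of $S_j$ gives $K_0(h)\ge K_0(g)$. By approximation, the restriction to a bounded set can be dropped.

So $g$ is a local minimizer for a single Gaussian. By Lemmas 11 and 18, it is constantly $0$ or constantly $1$. This contradicts $K_0(g)>0$. ∎

**Lemma 23.** *Let $S$ be a local minimizer of type $I$. Suppose that $\Lambda$ is sufficiently large and that $\|\mu_k-\mu_l\|\ge\Lambda$ whenever $k\in I$ and $l\notin I$. Then $U_I(\Lambda)\subseteq S$ and $U_{I^c}(\Lambda)\subseteq S^c$.*

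*Proof.* By symmetry, it suffices to treat $U=U_I(\Lambda)$. Let $x\in U$. In (4), the indices $l$ with $\|x-\mu_l\|>\Lambda/2$ have total weight at most $e^{-(0.5^2-0.48^2)\Lambda^2/4}/\min_kr_k$. Every other index $l$ belongs to $I$, and its Gaussian in (4) is centered within distance $\Lambda/4$ of $\mu_l$. So for large $\Lambda$, we have $P_x(U)\ge\frac56$ throughout $U$.

Suppose that $X=U\setminus S$ has positive measure. By Lemma 11, $P_x(X)\ge\frac12-\frac16=\frac13$ for almost all $x\in X$. Hence $\varphi(X)\ge\frac13$.

On the other hand, $\nu_k(X)\le\varepsilon_0$ for every $k$. For $k\in I$ this follows from the type. For $k\notin I$ it holds because $U$ has distance at least $\Lambda/2$ from $\mu_k$. As $\hat f_k\le(3/2)^{d/2}f_k$, Lemma 16 gives $\varphi(X)^3\le\frac1{28}$, a contradiction. ∎

**Theorem 24.** *Let $m\ge2$. There is a $\lambda_0$, depending only on $r_1,\dots,r_m$, such that in every dimension, separation at least $\lambda_0$ implies that a.a.s. $\tau(G)\le2m-2$.*

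*Proof.* Consider a limit tree. We use only (L.2) and the stability of its sides. By Lemma 18, both properties pass to the affine hull of the means. So we may assume $d\le m-1$, and all thresholds then depend only on the ratios.

By Lemma 22, every side has a type. No side has type $\emptyset$, since Lemma 23 with $\Lambda\to\infty$ would make it a null set.

For each $k\in[m]$, direct every edge towards the side whose type contains $k$. Disjoint sides have disjoint types, so each node has at most one outgoing edge. There is therefore exactly one sink, which we call *occupied*. At most $m$ nodes are occupied, and all leaves are among them.

Suppose that an unoccupied node $t$ has degree $2$. The sides $A,B$ facing away from $t$ then have complementary nonempty types $I,I^c$. Let $\Lambda=\min_{k\in I,l\notin I}\|\mu_k-\mu_l\|$. By Lemma 23, $U_I(\Lambda)\subseteq A$ and $U_{I^c}(\Lambda)\subseteq B$. In particular, $R_t$ avoids $U_{[m]}(\Lambda)$. Since $fF\le\max_ke^{-3\|x-\mu_k\|^2/4}$,
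$$\operatorname{vol}(R_t)=O\big(\Lambda^de^{-0.1728\Lambda^2}\big).$$
For a pair $k,l$ attaining $\Lambda$, the variables in (5) are centered at distance $\Lambda/3$ from $\mu_k$ and $\mu_l$, respectively. Hence
$$K(A)\ge W\big(U_I(\Lambda),U_{I^c}(\Lambda)\big)=\Omega\big(e^{-\Lambda^2/6}\big).$$
For large $\lambda_0$, these two estimates contradict (L.2).

So at most $m$ nodes have degree at most $2$. A tree with at most $m$ leaves has at most $m-2$ nodes of larger degree. Now apply Lemma 13. ∎

We finally show that this bound is attained. Suppose that three groups of marginals can each be cut off at the same minimum cost. We will see that three optimal cuts cannot cover the whole space. At a slightly larger order, it is therefore consistent to point away from all three groups. The construction makes this happen at every inner node of a given tree.

**Theorem 25.** *Let $m\ge3$, $d\ge m-1$ and $r_1=\dots=r_m=1/m$. For every sufficiently large $\lambda$, there are means with separation at least $\lambda$ such that a.a.s. $\tau(G)=2m-2$. For $m=3$, the corners of any sufficiently large equilateral triangle have this property.*

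*Proof.* Let $T$ be any tree with leaf set $[m]$ whose inner nodes have degree $3$. It has $2m-2$ nodes. The set of leaves on one side of an edge is a *split*. For each edge $e$, choose one of its two splits and call it $I_e$. By Theorem 24, it suffices to construct pairwise incomparable tangles indexed by the nodes of $T$.

*Step 1: Weights on the pairs of leaves.* For distinct leaves $k,l$, let $\omega_{kl}=2^{1-\operatorname{dist}_T(k,l)}$. Put $\omega(I)=\sum_{k\in I,l\notin I}\omega_{kl}$. We claim that $\omega(I)=1$ for splits, and $\omega(I)>1$ for all other $I\ne\emptyset,[m]$.

Following Semple and Steel [14], embed $T$ in the plane by choosing an independent uniform cyclic order at each inner node. In the resulting cyclic order of the leaves, $l$ directly follows $k$ with probability $\omega_{kl}$. So $\omega(I)$ is the expected number of maximal arcs formed by $I$. A split always forms one arc.

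For any other $I\ne\emptyset,[m]$, the subtrees spanned by $I$ and $I^c$ share an inner node. Since that node has degree $3$, they share an edge. Both sides of this edge contain leaves of $I$ and of $I^c$. After reflecting one side if necessary, $I$ forms at least two arcs. This proves the claim.

The edge lengths of $T$ are determined by the distances between its leaves. By transposition, the linear map $(\omega_{kl})\mapsto(\omega(I_e))_e$ is surjective. Hence there are weights $\omega^z$, affine in $z\in\mathbb R^{E(T)}$, with
$$\omega^0=\omega,\qquad\omega^z(I_e)=1+z_e.$$
Fix a small $\beta>0$ and let $Z=[-\beta,\beta]^{E(T)}$. For all $z\in Z$, the weights $\omega^z_{kl}$ then lie in $(0,1)$, and $\omega^z(I)>1+2\beta$ for all non-splits $I\ne\emptyset,[m]$.

*Step 2: Choosing the means.* For large $\lambda$, there are points $\mu_k(z)\in\mathbb R^{m-1}\subseteq\mathbb R^d$ with
$$\|\mu_k(z)-\mu_l(z)\|^2=\lambda^2-6\ln\omega^z_{kl}\ge\lambda^2 .$$
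To see this, put $\mu_m=0$. The required Gram matrix of the other points has diagonal entries $\lambda^2+O(1)$ and off-diagonal entries $\lambda^2/2+O(1)$, so it is positive definite. Take the columns of its square root. They are continuous in $z$ and satisfy $\mu_k(z)-\mu_k(0)=O(1/\lambda)$. All asymptotics in this step refer to $\lambda\to\infty$ and are uniform on $Z$.

Put $a=m^{-2}3^{-d/2}e^{-\lambda^2/6}$. If $U_I(\lambda)\subseteq S$ and $U_{I^c}(\lambda)\subseteq S^c$, then
$$K(S)=a\,(\omega^z(I)+o(1)).\tag{6}$$
Indeed, a term of (5) with $k\ne l$ has coefficient $a\omega^z_{kl}$. Its two variables lie in $B_{0.48\lambda}[\mu_k]$ and $B_{0.48\lambda}[\mu_l]$ with probability $1-o(1)$. The terms with $k=l$ contribute $O(\lambda^de^{-0.1728\lambda^2})=o(a)$.

Let $Q_k=B_1[\mu_k(0)]$. Let $\mathcal C_I$ consist of the $g\in\mathcal G$ whose Lebesgue average on $Q_k$ is at least $\frac12$ for $k\in I$ and at most $\frac12$ for $k\notin I$. This class is weak-\* compact and independent of $z$. So
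$$c_I(z)=\min_{g\in\mathcal C_I}K(g)$$
is attained. It is continuous in $z$, because $f$ varies continuously in $L^1$. By (6), $c_I(z)\le a(\omega^z(I)+o(1))\le m^2a$.

For every fixed radius $\rho$,
$$K(g)\ge m^{-2}e^{-2\rho^2}\int_{B_\rho[\mu_k]}g\,d\nu_k\int_{B_\rho[\mu_k]}(1-g)\,d\nu_k .$$
Thus, if $K(g)\le m^2a$, then for each $k$ one of $g$ and $1-g$ has $\nu_k$-integral $o(1)$. On $Q_k$, the densities $f_k$ and $f$ lie between positive constants. We conclude:

$(*)$ If $K(g)\le m^2a$, then $g$ has a type $I$. Its Lebesgue average and its $\nu$-average on $Q_k$ are both $1-o(1)$ for $k\in I$, and both $o(1)$ for $k\notin I$.

In particular, a minimizer in $\mathcal C_I$ has type $I$ and satisfies the constraints strictly, so it is a local minimizer. Lemmas 11 and 23 and equation (6) give $c_I(z)=a(\omega^z(I)+o(1))$.

For large $\lambda$, the continuous map $z\mapsto\big(1+z_e-c_{I_e}(z)/a\big)_e$ therefore sends $Z$ into itself. By Brouwer's theorem, it has a fixed point. We fix the corresponding means. Since $c_I=c_{I^c}$,
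$$c_I=a\ \text{ for all splits},\qquad c_I\ge(1+\beta)a\ \text{ for all other }I\ne\emptyset,[m].\tag{7}$$

*Step 3: Three nearly optimal cuts leave a gap.* An inner node of $T$ partitions $[m]$ into three splits $I_1,I_2,I_3$. We claim that for some $\eta\in(0,\beta)$ and every inner node, there are no $g_j\in\mathcal C_{I_j}$ with
$$K(g_j)\le(1+\eta)a\quad(j=1,2,3)\qquad\text{and}\qquad g_1+g_2+g_3\ge1.$$

By weak-\* compactness, it suffices to exclude this for $\eta=0$. In that case the $g_j$ are minimizers. So they are sets $S_j$, where $S_j$ contains $Q_k$ for $k\in I_j$ and avoids $Q_k$ otherwise. Hence $S_1\setminus S_2\in\mathcal C_{I_1}$ and $S_2\setminus S_1\in\mathcal C_{I_2}$, and
$$2a\le K(S_1\setminus S_2)+K(S_2\setminus S_1)=2a-2W\big(S_1\cap S_2,(S_1\cup S_2)^c\big).$$
The set $(S_1\cup S_2)^c$ contains a ball, so $S_1\cap S_2$ is null. The same holds for the other pairs. Thus the $S_j$ partition $\mathbb R^d$.

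Consider the closed sets $D_j=\{x:P_x(S_j)\ge\frac12\}$. By Lemma 11, they are nonempty and cover almost all of $\mathbb R^d$. Being closed, they cover all of it. They are pairwise disjoint, because the three numbers $P_x(S_j)$ are positive and sum to $1$. This contradicts the connectedness of $\mathbb R^d$ and proves the claim.

*Step 4: The tangles.* Call a vertex set *cheap* if its order is less than $(1+\eta)an^2$. For a leaf $k$, let $\mathcal T_k=\mathcal T_G(V_{Q_k})$ be the tangle from Lemma 2. Its order is at least $\frac29e^{-2}|V_{Q_k}|^2$. For large $\lambda$, this a.a.s. exceeds $(1+\eta)an^2$.

For a cheap set $S$, put $I(S)=\{k:S\in\mathcal T_k\}$, so that $I(S^c)=I(S)^c$. The following hold a.a.s.

1. For every cheap $S$, the set $I(S)$ is $\emptyset$, $[m]$ or a split.
2. For no inner node is $[n]$ covered by cheap sets $S_1,S_2,S_3$ with $I(S_j)=I_j$.

Indeed, let cheap sets with $I(S_n)=I$ converge to $g$ along a good sequence. Then $K(g)\le(1+\eta)a$. The $\nu$-average of $g$ on $Q_k$ is at least $\frac12$ for $k\in I$ and at most $\frac12$ otherwise, so $g\in\mathcal C_I$ by $(*)$. A failure of the first statement would thus contradict (7), and a failure of the second would contradict Step 3.

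For an inner node $t$ with splits $I_1,I_2,I_3$, define
$$\mathcal T_t=\{S\text{ cheap}:\ I(S^c)\subseteq I_j\text{ for some }j\}.$$
We check that this is a tangle of order $(1+\eta)an^2$. Axiom (T.0) is immediate. Every split or its complement is contained in some $I_j$, so the first statement gives (T.1). A cheap singleton has $I(S)=\emptyset$, which gives (T.3).

For (T.2), suppose that $S_1,S_2,S_3\in\mathcal T_t$ have no common vertex. By (T.2) for the leaf tangles, the sets $I(S_j^c)$ cover $[m]$. Each lies in one of $I_1,I_2,I_3$, so they are exactly these three splits. This contradicts the second statement.

It remains to distinguish the tangles. For an edge $e$, let the set $S_e$ be a minimizer in $\mathcal C_{I_e}$. The variable $\kappa(V_{S_e})$ has mean $an^2+O(n)$ and variance $O(n^3)$ by [7, Section 3]. So a.a.s. $V_{S_e}$ is cheap, and $I(V_{S_e})=I_e$. It belongs to the tangles of all nodes on the $I_e$-side of $e$, and its complement belongs to all the others. Hence the $2m-2$ tangles are pairwise incomparable.

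For $m=3$, the choice $z=0$ gives an equilateral triangle. The three values $c_{I_e}(0)$ agree by symmetry. Steps 3 and 4 then apply with their common value in place of $a$. ∎

**Remark 26.** The construction is not confined to a null set of configurations. A sufficiently small movement of the means changes every value $K(g)$ by at most $\eta a/4$. Step 4 then works with $\eta/2$ in the definition of cheap sets. In particular, the means with a.a.s. $2m-2$ tangles contain a nonempty open set.

## 6 Conclusion

Tangles in Gaussian data can describe more clusters than there are distributions, but only by a bounded factor. In the fully connected graph, this factor is independent of the dimension. There is no excess for aligned means, and the largest possible count for well-separated means is exactly $2m-2$.

For arbitrary means, our results leave the maximum between $2m-2$ and $95m$, and we do not know whether $2m-2$ is always an upper bound. Our construction uses dimension $m-1$, so the maximum in a fixed dimension is also open. Finally, the compactness arguments give neither an explicit separation $\lambda_0$ nor explicit sample sizes. Quantitative versions would complement the probability bounds of [7].
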